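# Where the β-Divergence Is Symmetric: Lower Bounds for Pseudo Models on a Finite Label Set

Claude

*Autonomous unpublished manuscript*

**Abstract:** Takenouchi, Komori and Eguchi based a multi-task boosting method on the Itakura–Saito distance, and observed that this distance is symmetric on the binary pseudo model. We study how far this symmetry extends to other β-divergences and other models on $K$ labels. For the Kullback–Leibler divergence and for every irrational β, a model on which the divergence is symmetric is finite, with at most $2^{O(K^2)}$ members. For every rational $\beta>1$, symmetric curves exist when $K$ is large enough. Along any smooth curve of distributions, the Kullback–Leibler asymmetry vanishes to order at most $2K-1$ at generic points, and this order is attained. For $\beta\neq2$, a symmetric model of dimension $d$ needs $2d$ labels, and only the Itakura–Saito distance can be unbounded on a symmetric model.

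**Keywords:** Itakura–Saito distance; β-divergence; pseudo model; multi-task learning; Ax–Schanuel theorem

## 1. Introduction

The multi-task method of Takenouchi, Komori and Eguchi [1] uses the Itakura–Saito (IS) distance both as the loss and as the penalty between tasks. They note, after their Equation (22), that the IS distance is symmetric on the un-normalized model $q_F=(e^F,e^{-F})$ and that normalizing the model destroys this property. The property matters for their algorithm: at a fixed input, it is exactly the condition under which the separate updates of two tasks have a common objective (Proposition 9). One would therefore like to keep it with more labels, with the Kullback–Leibler (KL) divergence, or with a robust β-divergence [2,3].

On an open convex set, only quadratic Bregman divergences are symmetric [4]; see [5] for Hilbert spaces. This does not cover curved models [6] such as $q_F$. On infinite sample spaces, Nielsen and Okamura [7] proved that every $f$-divergence is symmetric on the Cauchy family and on location families with an even density. On finite sample spaces, Lê's theorem [8] realizes every compact Riemannian manifold as a model with zero Amari–Chentsov tensor, so the KL asymmetry can be made to vanish to order five. We are not aware of earlier work deciding whether exact symmetry is possible there.

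We first show that the answer depends on the arithmetic of the exponent. For $\beta\ge1$, an infinite symmetric model exists on some finite label set if and only if β is rational and different from one. Second, we prove that $2K-1$ is the best generic order of approximate KL symmetry along curves of distributions on $K$ labels. Third, we prove a sharp lower bound on the number of labels and characterize the IS distance among the β-divergences.

Our finiteness proof bounds the number of connected components and then excludes arcs by Ax's theorem [9]. This strategy was used for critical points of Gaussian mixtures by Okuno [10], who credits it to Wang, and by Améndola and Rodriguez [11]. We add the symplectic dimension counts that make it apply to divergences.

Section 2 fixes the notation, and Section 3 states the results. Section 4 draws the consequences for multi-task learning, and Section 5 gives examples. The longer proofs are in the Appendix.

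## 2. Settings

Let $K\ge2$, let $\mathcal M=(0,\infty)^K$ be the space of positive measures on $K$ labels, and let $\mathcal P\subset\mathcal M$ be the set of probability distributions. Functions act on vectors coordinatewise, and $\circ$ denotes the coordinatewise product. For real β, the β-divergence is

$$D_\beta(p,q)=\phi(p)-\phi(q)-\langle\xi(q),p-q\rangle,\qquad \phi(p)=\sum_i\varphi(p_i),\quad \xi=\nabla\phi, \tag{1}$$

where $\varphi(z)=z^\beta/(\beta(\beta-1))$, except that $\varphi(z)=-\log z$ for $\beta=0$ and $\varphi(z)=z\log z-z$ for $\beta=1$. Thus $D_0$ is the IS distance, $D_1$ is the extended KL divergence, and $D_2$ is half the squared Euclidean distance. In [1], the divergence is also integrated over an input. We work at a single input, which loses nothing for symmetry as long as constant discriminant functions are allowed.

**Definition 1.** *The asymmetry is $\Delta(p,q)=D_\beta(p,q)-D_\beta(q,p)$. A model $S\subset\mathcal M$ is symmetric if $\Delta=0$ on $S\times S$.*

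The pseudo model of [1] is symmetric for $\beta=0$, since

$$D_0(q_F,q_{F'})=2\cosh(F-F')-2. \tag{2}$$

Put $X(p)=(p,\xi(p))$ and $\omega((u,v),(u',v'))=\langle v,u'\rangle-\langle u,v'\rangle$. Expanding Equation (1) gives

$$\Delta(p,q)=\psi(p)-\psi(q)+\omega(X(p),X(q)),\qquad \psi(p)=2\phi(p)-\langle\xi(p),p\rangle. \tag{3}$$

An affine subspace $L$ is *isotropic* if ω vanishes on its direction space. We write $Z(L)=\{p:X(p)\in L\}$. A curve is *regular* if its velocity never vanishes.

**Lemma 2.** *(a) If $S$ is symmetric, the affine hull of $X(S)$ is isotropic.*

*(b) If $L$ is isotropic, every smooth arc in $Z(L)$ is symmetric.*

*(c) For an absolute constant $C$, the set $Z(L)$ either contains a regular analytic arc or has at most $2^{CK^2}$ points.*

*Parts (a) and (b) hold for the Bregman divergence of any smooth convex function on an open subset of $\mathbb R^n$.*

**Proof.** See Appendix A. □

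## 3. Symmetric Models

### 3.1. Dependence on the Exponent

**Theorem 3.** *Let $\beta=1$, or let β be irrational. Then every symmetric model $S\subset\mathcal M$ is finite, and $|S|\le2^{CK^2}$ for an absolute constant $C$.*

**Proof.** See Appendix B. □

**Remark 1.** *Exponentially many members are possible. Take all distributions with $\lfloor K/2\rfloor$ entries equal to $c$ and the others equal to a fixed $c'\ne c$. Any two are exchanged by a permutation of the labels, so these $\binom K{\lfloor K/2\rfloor}$ distributions form a symmetric model for every β.*

**Proposition 4.** *Let $\beta=1+a/b$ with positive integers $a,b$, and let $K>a+b$. Put $u_i(\theta)=2+\cos(\theta-2\pi i/K)$. For a suitable constant $c$, the closed curve $p_i(\theta)=c\,u_i(\theta)^b$ lies in $\mathcal P$ and is symmetric.*

**Proof.** Equally spaced nodes integrate trigonometric polynomials of degree less than $K$ exactly. Hence, for non-negative integers with $j+l<K$,

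$$\sum_i u_i(\theta)^ju_i(\theta')^l=\frac K{2\pi}\int_0^{2\pi}(2+\cos(\theta-\tau))^j(2+\cos(\theta'-\tau))^l\,d\tau .$$

The right-hand side is an even function of $\theta-\theta'$. Taking $(j,l)=(b,0)$ and $(a+b,0)$ shows that $\sum_ip_i$ and $\psi(p)$ are constant. Taking $(j,l)=(b,a)$ shows that the last term of Equation (3) vanishes. □

Let $E_K$ be the set of β for which $\mathcal M$ contains an infinite symmetric model.

**Corollary 5.** *(a) A number $\beta\ge1$ belongs to some $E_K$ if and only if it is rational and $\beta\ne1$.*

*(b) For each $K$, the set $E_K$ is finite.*

*(c) The Rényi divergence of order $\alpha\in(0,1]$ is symmetric on an infinite family of positive distributions on some finite set if and only if α is rational and $\alpha\ne1$.*

**Proof.** See Appendix C. □

### 3.2. Order of the Kullback–Leibler Asymmetry

Since no curve is exactly symmetric for the KL divergence, we ask how close a curve can come.

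**Theorem 6.** *Let $\beta=1$.*

*(a) For every smooth regular curve $p(t)$ in $\mathcal P$, there is an open dense set of parameters $s$ at which*

$$\liminf_{t\to s}\frac{|\Delta(p(s),p(t))|}{|t-s|^{2K-1}}>0 .$$

*(b) There are a regular analytic arc $p(t)$ in $\mathcal P$ and a constant $C_K$ such that $|\Delta(p(s),p(t))|\le C_K|t-s|^{2K-1}$ for all $s,t$.*

**Proof.** See Appendix D. □

### 3.3. Number of Labels and the Itakura–Saito Distance

**Theorem 7.** *Let $\beta\ne2$, and let $S\subset\mathcal M$ be a connected smooth symmetric submanifold of dimension $d\ge1$. Then $K\ge2d$. If $K=2d$, then $\beta\in\{0,\tfrac32,3\}$, and the labels split into pairs $\{i,j\}$ for each of which*

$$p_ip_j\ \ (\beta=0),\qquad \sqrt{p_i}+\sqrt{p_j}\ \ (\beta=\tfrac32),\qquad p_i+p_j\ \ (\beta=3)$$

*is constant on $S$. Conversely, every model defined by such equations is symmetric.*

**Proof.** See Appendix E. □

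Among these three extremal models, only the first has unbounded divergence. This distinction holds for all symmetric models, with no smoothness assumption.

**Theorem 8.** *There is a symmetric model $S\subset\mathcal M$ with $\sup_{p,q\in S}D_\beta(p,q)=\infty$ if and only if $\beta\in\{0,2\}$.*

**Proof.** See Appendix F. □

## 4. Application for Multi-Task Learning

Let $\theta\mapsto q_\theta\in\mathcal M$ be a smooth non-constant map on a connected open set in $\mathbb R^d$. Following Equation (23) of [1], consider two tasks with risks

$$L_k=R_k(\theta_k)+\lambda_kD_\beta(q_{\theta_k},q_{\theta_j}),\qquad \{k,j\}=\{1,2\},\quad\lambda_k>0,$$

where $R_k$ is an arbitrary data term. In the algorithm of [1] (Section 4.2), each task decreases its own risk while the other is held fixed. A *common objective* is a function $P(\theta_1,\theta_2)$ such that, for some $\pi_1,\pi_2>0$, the difference $\pi_kL_k-P$ does not depend on $\theta_k$. This is a weighted potential in the sense of [12], and every update decreases it.

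**Proposition 9.** *A common objective exists if and only if the model $\{q_\theta\}$ is symmetric.*

**Proof.** See Appendix G. □

**Corollary 10.** *Suppose that $\beta\ne2$, that $\theta\mapsto q_\theta$ is an immersion, and that a common objective exists. Then β is rational, $\beta\ne1$, and $K\ge2d$. If the penalty is also unbounded, it is the IS distance.*

**Proof.** Combine Proposition 9 with Theorems 3, 7 and 8. □

**Remark 2.** *One can always penalize by $D_\beta(p,q)+D_\beta(q,p)$ instead. Corollary 10 concerns the design of [1], in which the penalty is the divergence itself.*

## 5. Examples

**Two labels.** By Lemma 2 and Theorem 7, $E_2=\{0,\tfrac32,2,3\}$. Up to rescaling the labels, the pseudo model of [1] and its sub-arcs are the only symmetric curves for the IS distance.

**Several classes.** The multi-class pseudo model $\{e^F:F\in\mathbb R^K,\ \sum_yF_y=0\}$ has dimension $K-1$. By Theorem 7, it is not symmetric for any $\beta\ne2$ once $K\ge3$. Every symmetric model of this dimension needs $2(K-1)$ coordinates. For the IS distance, $(e^{F_y},e^{-F_y})_{y<K}$ attains the bound.

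**Normalized models.** Normalization alone is no obstacle for the IS distance. For $c>4$, the vectors $c^{-1}(e^{F},e^{-F},e^{G},e^{-G})$ with $2\cosh F+2\cosh G=c$ form a closed symmetric curve of distributions on four labels.

## 6. Conclusions

On a finite label set, the symmetry observed in [1] cannot be reproduced on any infinite model by the KL divergence or by an irrational exponent. It can be reproduced by every rational exponent greater than one, but apart from $\beta=2$ only with a bounded penalty.

Two questions remain open. For rational $\beta<1$ with $\beta\ne0$, we do not know whether an infinite symmetric model exists for large $K$, although Corollary 5(b) and Theorems 7 and 8 restrict such models. We also do not know the true growth rate between Remark 1 and Theorem 3.

## Appendix

We use the following published results.

- **(T1)** Let $f_1,\dots,f_n$ be holomorphic on a connected complex manifold and linearly independent over $\mathbb Q$ modulo constants. If $(f_1,\dots,f_n)$ has generic rank $j$, then $\mathbb C(f_1,\dots,f_n,e^{f_1},\dots,e^{f_n})$ has transcendence degree at least $n+j$ over $\mathbb C$ ([9], Theorem 3).
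- **(T2)** For any real γ, the common zero set in $\mathbb R^K$ of affine functions of the quantities $x_i,e^{x_i},e^{\gamma x_i}$ has at most $2^{CK^2}$ connected components, with $C$ absolute. This is a case of Khovanskii's bound [13,14].
- **(T3)** A real analytic set with a non-isolated point contains a regular analytic arc [15]. A semialgebraic function that is unbounded above on a semialgebraic set tends to infinity along a semialgebraic curve. A positive semialgebraic function of $t$ is asymptotic to some $ct^e$ as $t\to\infty$ [16].
- **(T4)** A subset of $\mathbb R$ that is first-order definable in the real field with exponentiation is a finite union of points and intervals [17].

### A. Proof of Lemma 2

Equation (3) holds for any smooth φ and gives

$$\Delta(p,q)+\Delta(q,o)+\Delta(o,p)=\omega(X(p)-X(o),X(q)-X(o)). \tag{4}$$

This proves (a). For (b), fix $o$ on the arc. By Equation (4),

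$$\Delta(p(t),o)-\Delta(p(s),o)=\Delta(p(t),p(s))=O(|t-s|^2).$$

Hence $\Delta(p(t),o)$ is constant, and it vanishes at $o$. For (c), use the coordinates $x=\log p$. If all points of $Z(L)$ are isolated, apply (T2); otherwise apply (T3). □

### B. Proof of Theorem 3

By Lemma 2, it suffices to exclude a regular analytic arc $p(t)$, defined near $t=0$, with $X(p(t))$ in an isotropic affine subspace $L$. Put $x(t)=\log p(t)$.

#### B.1. The Case $\beta=1$

Here $X=(p,x)$. Let $\mathfrak e\subset\mathbb R^K$ be the smallest subspace defined over $\mathbb Q$ that contains all $x(t)-x(0)$, and let $n=\dim\mathfrak e\ge1$. Let $V$ be the Zariski closure of the arc $(p(t),x(t))$ in $(\mathbb C^*)^K\times\mathbb C^K$.

Some $n$ of the functions $x_i$ are independent over $\mathbb Q$ modulo constants, so (T1) gives $\dim V\ge n+1$. Since $V$ is defined over $\mathbb R$, its real Zariski tangent space $W$ at $t=0$ has dimension at least $n+1$.

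For each integer vector $k\perp\mathfrak e$, the functions $\prod_ip_i^{k_i}$ and $\langle k,x\rangle$ are constant on $V$. Therefore

$$W\subset N=\{(p(0)\circ v,\,w):v,w\in\mathfrak e\}.$$

On $N$, the form ω equals $\sum_ip_i(0)(w_iv_i'-v_iw_i')$. It is non-degenerate because $\sum_ip_i(0)v_iw_i$ is positive definite on $\mathfrak e$. Hence isotropic subspaces of $N$ have dimension at most $n$. But $W$ lies in the direction space of $L$, so it is isotropic. This is a contradiction.

#### B.2. The Case of Irrational β

Put $\gamma=\beta-1$ and $z(t)=(x(t),\gamma x(t))$, so that $e^z=(p,p^\gamma)$. Let $V\subset(\mathbb C^*)^{2K}$ be the Zariski closure of the arc $e^{z(t)}$. It is irreducible because the arc is analytic. It lies in an isotropic complex affine subspace, since rescaling ξ only rescales ω.

Let $\mathfrak t\subset\mathbb C^{2K}$ be the smallest subspace defined over $\mathbb Q$ that contains all $z(t)-z(0)$. Define on $\mathfrak t$ the map $\Pi(v,w)=w-\gamma v$, and put

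$$B=\ker\Pi,\qquad Y=\Pi(\mathfrak t),\qquad n=\dim\mathfrak t,\qquad m=\dim B .$$

Thus $\dim Y=n-m$. At a smooth point of $V$, let $A$ be the tangent space in logarithmic coordinates. Since $V$ lies in the algebraic coset $e^{z(0)}\exp\mathfrak t$, we have $A\subset\mathfrak t$.

The smooth points at which $\Pi|_A$ has its largest rank ρ form a non-empty Zariski open subset of $V$. After passing to a sub-arc and shifting $t$, we may assume that the arc lies in this subset. By analyticity, this changes neither $V$ nor $\mathfrak t$.

*Step 1: $\Pi(A)=Y$ along the arc, and $\dim V\ge n-m+1$.* Near $z(0)$, the map Π has constant rank on the manifold $\log V$. Its fiber through $z(0)$ is therefore a complex manifold $\Gamma\subset z(0)+B$ of dimension $j=\dim V-\rho$. The fiber contains the arc near $t=0$, so $j\ge1$.

Choose $n$ of the coordinates $z_i$ that form a coordinate system on $\mathfrak t$. They are independent over $\mathbb Q$ modulo constants on the arc, hence on Γ, and they have rank $j$ on Γ. The functions $z_i$ on Γ have transcendence degree at most $m$, and the functions $e^{z_i}$ have transcendence degree at most $\dim V$. By (T1), $n+j\le m+\dim V$. This says $\rho\ge n-m$, which proves both claims.

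*Step 2: $\dim V\le m$.* Let $(v,w)\in A$ at the point $e^{z(t)}$. Then $(p\circ v,\,p^\gamma\circ w)$ is tangent to $V$, and so is the velocity of the arc. Isotropy gives

$$\sum_ip_i^\beta\,x_i'\,(w_i-\gamma v_i)=0 .$$

By Step 1, it follows that $\sum_iy_ip_i^\beta$ is constant along the arc for every $y\in Y$. This function is the restriction of the polynomial $\sum_iy_iP_iH_i$, where $(P,H)$ are the coordinates of $(\mathbb C^*)^{2K}$. The polynomial is therefore constant on all of $V$. Differentiating it at a point of the arc gives

$$\sum_ip_i^\beta\,y_i\,(v_i+w_i)=0\qquad\text{for all }y\in Y,\ (v,w)\in A. \tag{5}$$

We claim that these are $n-m$ independent conditions on $(v,w)\in\mathfrak t$. The space $\mathfrak e=\{v+w:(v,w)\in\mathfrak t\}$ is defined over $\mathbb Q$ and contains $\beta(x(t)-x(0))$. Minimality of $\mathfrak t$ gives $\mathfrak t\subset\mathfrak e\times\mathfrak e$, and so $Y\subset\mathfrak e$. Moreover, $Y$ is defined over $\mathbb R$, so the form $\sum_ip_i^\beta y_iy_i'$ is non-degenerate on $Y$. The claim follows, and $\dim V=\dim A\le m$.

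*Step 3: $n\ge2m$.* Write a rational basis of $\mathfrak t$ as the columns of a matrix with upper block $M_1$ and lower block $M_2$. Then $m=\dim\ker(M_2-\gamma M_1)$.

Since γ is irrational, there is a complex $\gamma'\ne\gamma$ that is a root of exactly the same rational polynomials: an algebraic conjugate, or another transcendental number. The same minors vanish for γ and $\gamma'$, so $\ker(M_2-\gamma'M_1)$ also has dimension $m$. A vector in both kernels is annihilated by $M_1$ and $M_2$, and hence is zero. Thus $2m\le n$.

Steps 1 and 2 give $n\le2m-1$, which contradicts Step 3. □

### C. Proof of Corollary 5

Part (a) follows from Theorem 3 and Proposition 4.

For (b), Lemma 2 shows that $\beta\in E_K$ if and only if $Z(L)$ has a non-isolated point for some isotropic $L$. This is a first-order condition on β in the real field with exponentiation. By (T4), $E_K$ is a finite union of points and intervals. By Theorem 3, it contains only rational numbers, so it is finite.

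For (c), order one is the KL divergence. For $\alpha<1$, the Rényi divergence is a strictly monotone function of $\sum_ip_i^\alpha q_i^{1-\alpha}$. By Equation (3), this sum is symmetric on $S\subset\mathcal P$ if and only if $\{p^\alpha:p\in S\}$ is symmetric for $\beta=1/\alpha$. Theorem 3 settles irrational α. For $\alpha=b/(a+b)$, take $p_i\propto u_i^{a+b}$ in Proposition 4. □

### D. Proof of Theorem 6

Put $n=K-1$ and use affine coordinates on $\mathcal P$. The KL divergence on $\mathcal P$ is the Bregman divergence of the restriction of φ, so we may take $X=(p,\nabla\phi(p))\in\mathbb R^{2n}$.

#### D.1. The Lower Bound

Put $a(s,t)=\Delta(p(s),p(t))$. The set of $s$ such that $\partial_t^ja(s,s)\ne0$ for some $j\le2n+1$ is open, and the asserted inequality holds on it. Suppose that it misses an interval $J$.

Then $a(s,t)$ is $(t-s)^{2n+2}$ times a smooth function on $J\times J$. By Equation (3),

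$$\partial_s^i\partial_t^ja(s,t)=\omega(X^{(i)}(s),X^{(j)}(t))\qquad(i,j\ge1). \tag{6}$$

Hence $\omega(X^{(i)}(s),X^{(j)}(s))=0$ on $J$ for $1\le i<j\le n+1$. The vectors $X',\dots,X^{(n+1)}$ span an isotropic subspace of $\mathbb R^{2n}$, so they are dependent.

Let $r\le n$ be the largest integer such that $X',\dots,X^{(r)}$ are independent somewhere in $J$. On a subinterval they stay independent, and $X^{(r+1)}$ is a smooth linear combination of them. The derivative of $X'\wedge\dots\wedge X^{(r)}$ is then a multiple of itself, so their span is constant. The corresponding sub-arc lies in an isotropic affine subspace. It is symmetric by Lemma 2(b), which contradicts Theorem 3.

#### D.2. The Construction

We start from a very degenerate critical point of φ minus a quadratic, and then move it by an ordinary differential equation. The use of Hermite nodes to produce such critical points is known from the Curie–Weiss model [18].

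Let $v_i$ and $w_i>0$, $i=1,\dots,K$, be the distinct nodes and the weights of Gauss quadrature for the standard normal law. They reproduce its moments up to order $2K-1$, so

$$\Lambda(\tau)=\log\sum_iw_ie^{\tau v_i}=\tfrac12\tau^2+O(\tau^{2K}).$$

Choose affine coordinates $(y,z)\in\mathbb R\times\mathbb R^{n-1}$ on $\mathcal P$ with $y=\langle v,p\rangle$. For a polynomial $Q$ of degree at most two, put $\Psi_Q=\phi-Q$. Let $Q_0=\sum_ip_i\log w_i+y^2/2$.

At $p=w$ we have $y=0$ and $\partial_z\Psi_{Q_0}=0$, and $\partial_z^2\Psi_{Q_0}$ is positive definite. For $(Q,y)$ near $(Q_0,0)$, the implicit function theorem gives a point $c_Q(y)$ with first coordinate $y$ at which $\partial_z\Psi_Q=0$. It depends analytically on $(Q,y)$. Put

$$g(Q,y)=\Psi_Q(c_Q(y)),\qquad G_j=\partial_y^jg .$$

Then $G_1=\partial_y\Psi_Q(c_Q(y))$, and the derivative of $g$ in a direction $\dot Q$ is $-\dot Q(c_Q(y))$.

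For $Q_0$, we have $c_{Q_0}(y)_i=w_ie^{\tau v_i-\Lambda(\tau)}$ with $y=\Lambda'(\tau)$. This gives $G_1=\tau-\Lambda'(\tau)=O(\tau^{2K-1})$. In particular, $G_1=\dots=G_{2n}=0$ at $(Q_0,0)$.

Suppose that an affine function $\sum_ib_ip_i$ is $O(y^{n+1})$ along $c_{Q_0}$. Then $\sum_ib_iw_iv_i^j=0$ for $0\le j\le n$, so $b=0$ by the Vandermonde determinant. Hence, for $(Q,y)$ near $(Q_0,0)$, there is a unique affine function $\ell_{Q,y}$, analytic in $(Q,y)$, such that

$$\ell_{Q,y}(c_Q(y+h))=h^n+O(h^{n+1}). \tag{7}$$

On a short closed interval around $t=0$, solve

$$\frac{dQ_t}{dt}=\kappa_t\,\ell_t^2,\qquad \ell_t=\ell_{Q_t,t},\qquad \kappa_t=\frac{G_{2n+1}(Q_t,t)}{(2n)!},$$

starting from $Q_0$. By Equation (7), the derivative of $G_j(Q_t,t)$ is $G_{j+1}(Q_t,t)$ for $1\le j<2n$, and it is zero for $j=2n$. Thus $G_1,\dots,G_{2n}$ remain zero.

Put $p(t)=c_{Q_t}(t)$ and $\Psi_t=\Psi_{Q_t}$. The arc $p(t)$ is analytic, and it is regular because its first coordinate is $t$. It satisfies $\nabla\Psi_t(p(t))=0$ and $\ell_t(p(t))=0$. Consequently $\Psi_t(p(t))$ is constant. Since $\Psi_s=\Psi_t+Q_t-Q_s$, we obtain

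$$\Psi_s(p(t))-\Psi_s(p(s))=\int_s^t\kappa_\tau\,\ell_\tau(p(t))^2\,d\tau,\qquad \nabla\Psi_s(p(t))=2\int_s^t\kappa_\tau\,\ell_\tau(p(t))\,\nabla\ell_\tau\,d\tau. \tag{8}$$

We claim that $\ell_s(p(t))=O(|t-s|^j)$ uniformly, for $j=1,\dots,n$. This is clear for $j=1$. If it holds for some $j<n$, Equation (8) gives $\partial_z\Psi_s(p(t))=O(|t-s|^{j+1})$. The points $p(t)$ and $c_{Q_s}(t)$ have the same first coordinate, and $\partial_z^2\Psi_s$ is uniformly positive definite near $w$. The two points therefore differ by $O(|t-s|^{j+1})$, and Equation (7) gives the claim for $j+1$.

Subtracting a quadratic from φ does not change Δ. Using $\nabla\Psi_s(p(s))=0$ and Equation (8), we find

$$\begin{aligned}\Delta(p(t),p(s))&=2\{\Psi_s(p(t))-\Psi_s(p(s))\}-\langle\nabla\Psi_s(p(t)),\,p(t)-p(s)\rangle\\&=2\int_s^t\kappa_\tau\,\ell_\tau(p(t))\,\ell_\tau(p(s))\,d\tau=O(|t-s|^{2n+1}).\end{aligned}$$

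Since $2n+1=2K-1$, this proves (b). □

### E. Proof of Theorem 7

Along any smooth curve in $S$, Equation (6), which holds for every β, gives

$$0=\omega(X',X'')=-(\beta-2)\sum_ip_i^{\beta-3}(p_i')^3 .$$

Use the coordinates $y_i=p_i^{\beta/3}$, or $y_i=\log p_i$ if $\beta=0$. Then $\sum_iv_i^3=0$ on every tangent space $W$ of $S$. By polarization, $v\circ v'\in W^\perp$ for all $v,v'\in W$.

The bound on such subspaces is classical, and the extremal pairing also appears in [8] (Theorem 3.13). We include the short argument.

After relabeling, $W$ has a basis $w^1,\dots,w^d$ with $w^j_i=\delta_{ij}$ for $i\le d$. The vectors $w^j\circ w^j$ are independent and lie in $W^\perp$, so $K\ge2d$. If $K=2d$, they span $W^\perp$. For $j\ne l$, the vector $w^j\circ w^l\in W^\perp$ vanishes in the first $d$ coordinates, so it is zero. The supports of the $w^j$ are thus disjoint. Each has at least two elements because $\sum_i(w_i^j)^3=0$, so each has exactly two, with entries $1$ and $-1$.

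There are finitely many such subspaces, so $W$ is constant on $S$. Hence $S$ is an open subset of a set on which $y_i+y_j$ is constant for each pair. For $\beta=0$, this is the assertion.

For $\beta\ne0$, vary one pair only, with $(y_i,y_j)$ proportional to $(s,1-s)$. With $\kappa=3/\beta-1$, the quantity $\omega(X'(s),X'(t))$ is a non-zero multiple of

$$s^{1-\kappa}t^\kappa-s^\kappa t^{1-\kappa}+(1-s)^{1-\kappa}(1-t)^\kappa-(1-s)^\kappa(1-t)^{1-\kappa}. \tag{9}$$

It vanishes on an open set, and hence on $(0,1)^2$. For fixed $t$, the sum of the first two terms must therefore extend analytically to $s=0$. Since $\beta\ne2$, we have $\kappa\ne\frac12$. The smaller of κ and $1-\kappa$ must then be a non-negative integer, so it is zero. This gives $\beta=3$ or $\beta=\frac32$.

Conversely, expression (9) vanishes for $\kappa\in\{0,1\}$, so each pair is symmetric by Lemma 2(b). For $\beta=0$, use Equation (2) and the invariance of $D_0$ under rescaling each label. Finally, Δ is additive over the pairs. □

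### F. Proof of Theorem 8

For $\beta=2$, take $S=\mathcal M$. For $\beta=0$, use Equation (2) and keep any further coordinates fixed.

Now let $\beta\notin\{0,2\}$, and let $S$ be symmetric. By Theorem 3, we may assume that β is rational and $\beta\ne1$. Fix $o\in S$, let $L$ be the affine hull of $X(S)$, and put

$$\bar S=\{p\in Z(L):\Delta(p,o)=0\}.$$

This set is semialgebraic, contains $S$, and is symmetric by Equation (4).

We first show that $\sigma(p)=\sum_ip_i^\beta$ is bounded on $\bar S$. Otherwise (T3) gives a curve in $\bar S$ with $p_i(t)\sim c_it^{e_i}$, $c_i>0$, and $\max_i\beta e_i=\beta e>0$. Let δ denote the asymmetry in one coordinate, which is homogeneous of degree β. For every $\lambda>0$,

$$0=\lim_{t\to\infty}t^{-\beta e}\Delta(p(\lambda t),p(t))=\delta(\lambda^e,1)\sum_{i:\,e_i=e}c_i^\beta .$$

However, $\delta(r,1)=-(\beta-2)\int_1^r\tau^{\beta-3}(\tau-1)(r-\tau)\,d\tau$ is non-zero for $r\ne1$. This is a contradiction.

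Since ψ is a multiple of σ, Equation (3) now shows that $\langle\xi(p),o\rangle-\langle p,\xi(o)\rangle$ is bounded on $\bar S$. The bound on σ controls the second term if $\beta>0$, and the first term if $\beta<0$. Hence both terms are bounded. In each of them all summands have the same sign, so $p$ and $\xi(p)$ are bounded on $\bar S$. As φ is also a multiple of σ, Equation (1) shows that $D_\beta$ is bounded on $\bar S\times\bar S$. □

### G. Proof of Proposition 9

Write $D(\theta,\theta')=D_\beta(q_\theta,q_{\theta'})$. If the model is symmetric, take $\pi_k=1/\lambda_k$ and $P=R_1/\lambda_1+R_2/\lambda_2+D$.

Conversely, a common objective gives, with $a_k=\pi_k\lambda_k$,

$$a_1D(\theta_1,\theta_2)-a_2D(\theta_2,\theta_1)=f_1(\theta_1)+f_2(\theta_2)$$

for some functions $f_1,f_2$. They are smooth because the left-hand side is. That side vanishes on the diagonal together with its first derivatives. Hence $f_1$ and $f_2$ are constants with sum zero, and $a_1D(\theta_1,\theta_2)=a_2D(\theta_2,\theta_1)$. Applying this in both orders at a pair with $D>0$ gives $a_1=a_2$, so the model is symmetric. □
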